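# Instance-Optimal Training of Gaussian Process Surrogates in Coupled Multiphysics Systems: The Number of Runs Each Solver Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty quantification for a coupled system requires its equilibrium at many parameter values, and the main expense lies in the solver runs that train the surrogates. This work determines how many runs each solver needs. For a solver emulated by a Gaussian process, let $N(t)$ be the Kolmogorov dimension, at accuracy $t$ in feature space, of the inputs it receives at equilibrium. These inputs depend on all the solvers and are unknown. For uniformly contractive couplings, one sequential design certifies accuracy $\varepsilon$ at every parameter value while running each solver at most $K_1(1+\int_{\varepsilon/K_1}^1N(t)\,dt/t)$ times. The constant $K_1$ depends only on the number of solvers and two stability constants. The kernels are arbitrary and the interface may be infinite-dimensional. Conversely, on every interior instance, every certificate needs $N(O(\varepsilon))$ runs of that solver, and the integral is necessary in the worst case. For Matérn kernels and connected sets of equilibrium inputs, the bounds match up to constants.

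## 1. Introduction

A partitioned multiphysics simulation finds an equilibrium by passing interface data between separate solvers. Uncertainty quantification needs this equilibrium for thousands of parameter values, so each solver is commonly replaced by a Gaussian process (GP) surrogate. Motivated by fuel assembly bow, Abboud, de Lambert, Garnier and Leturcq [1] bounded the effect of surrogate uncertainty on a contractive coupling by the fill distances of the training designs. For a Matérn kernel of smoothness $\nu$ in $d$ variables, their bound reaches accuracy $\varepsilon$ after order $\varepsilon^{-d/\nu}$ runs. This is unaffordable when the solvers exchange fields.

A solver, however, only has to be known at the inputs it actually receives. This observation underlies in situ tabulation [2] and adaptive designs for feed-forward [3,4] and feedback couplings [5–7]. The recent method of Yuan and Renganathan [7] bounds the equilibrium error by the surrogate error. To our knowledge, none of the feedback methods has a bound on its number of runs. For a single solver on a known input set, that number is governed by Kolmogorov widths [8–11], with a sharp comparison due to Neumayer and Ullrich [12]. Feedback adds two obstacles. Locating the relevant inputs takes runs of the other solvers, and a large predictive variance in one surrogate may be caused by an error in another.

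This work overcomes both obstacles. Up to constants and a sum over scales, **each solver can be trained as cheaply as if it were isolated and its equilibrium inputs were known in advance**, and one algorithm achieves this for all solvers at once (Theorem 1). Theorem 2 gives a lower bound for each solver and each interior instance, in the spirit of the certificate bounds of [13] for optimization. Theorem 3 shows that the sum over scales is necessary. The results are then applied to Matérn surrogates, including couplings that do not contract.

## 2. General Methodology

This section formulates the problem, describes the sequential design and bounds its cost from both sides. Cost always means the number of solver runs. Computations on surrogates are not counted.

### 2.1 Coupled solvers as a parametric fixed-point problem

**Spaces and kernels.** The uncertain parameter ranges over an arbitrary set $\Theta$. The interface space $\mathcal U$ is a nonempty closed subset of a Banach space. For $c=1,\dots,C$, solver $c$ has an input set $\mathcal X_c$ and a real Hilbert space $\mathcal Y_c$ of outputs. Let $k_c$ be a covariance kernel on $\mathcal X_c$ with $k_c(x,x)\le1$, and let $\mathcal H_c$ be its reproducing kernel Hilbert space (RKHS). Put
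$$\varphi_c(x)=k_c(\cdot,x),\qquad \delta_c(x,x')=\|\varphi_c(x)-\varphi_c(x')\|.$$

**Definition 1 (Solvers).** Solver $c$ is an unknown element $f_c$ of
$$\mathcal B_c=\{x\mapsto A\varphi_c(x):\ A:\mathcal H_c\to\mathcal Y_c\text{ linear},\ \|A\|\le1\}.$$
A run returns $f_c(x)$ at one chosen point $x$. We write $\mathcal B=\prod_c\mathcal B_c$.

The class $\mathcal B_c$ contains the unit ball of the RKHS with independent outputs. Other known norm bounds reduce to this case by rescaling.

**GP surrogates.** For a finite design $D_c\subset\mathcal X_c$, let $\Pi_c$ be the orthogonal projection onto $\operatorname{span}\varphi_c(D_c)$. If $f_c=A\varphi_c$, the noise-free posterior mean is $\mu_c=A\Pi_c\varphi_c$, and the posterior standard deviation is $P_c(x)=\|(I-\Pi_c)\varphi_c(x)\|$. Hence
$$\|f_c(x)-\mu_c(x)\|\le P_c(x).\tag{1}$$
Two elements of $\mathcal B_c$ that agree on $D_c$ therefore differ by at most $2P_c(x)$ at $x$. The function $P_c$ decreases when points are added. Both $P_c$ and the elements of $\mathcal B_c$ are $1$-Lipschitz for $\delta_c$.

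**Definition 2 (States and coupling operator).** A *state* at $\theta$ is a tuple $\xi=(u,y_1,\dots,y_C)$ with $u\in\mathcal U$ and $\|y_c\|\le1$. Known transfer operators define its *inputs* and its *update*:
$$x_c(\xi)=\Gamma_c(\theta;u,y_1,\dots,y_{c-1})\in\mathcal X_c,\qquad u^+(\xi)=\Gamma_{C+1}(\theta;u,y_1,\dots,y_C)\in\mathcal U.$$
The state is *closed* if $u^+(\xi)=u$. Its *residual* for $g\in\mathcal B$ is
$$\operatorname{res}_g(\xi)=\max_c\|y_c-g_c(x_c(\xi))\|.$$
The *sweep* of $g$ from $u$ is the unique state with first component $u$ and zero residual. It takes one evaluation of each $g_c$, and its update is denoted by $\mathcal T_{g,\theta}(u)$. An *equilibrium* is a closed sweep.

This covers the cyclic coupling of [1], as well as Jacobi and relaxed iterations. States at the same $\theta$ are compared through
$$\Delta(\xi,\xi')=\max\Big\{\|u-u'\|,\ \max_c\|y_c-y_c'\|,\ \max_c\delta_c\big(x_c(\xi),x_c(\xi')\big)\Big\}.$$

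**Assumption 1 (Lipschitz transfer).** There is $L\ge1$ such that all maps $\Gamma_c(\theta;\cdot)$, $1\le c\le C+1$, are $L$-Lipschitz. Their arguments carry the maximum of the norms, and $\mathcal X_c$ carries $\delta_c$.

**Assumption 2 (Uniform contraction).** There are known classes $\mathcal A_c\subset\mathcal B_c$ with $f_c\in\mathcal A_c$, and $\rho\in(0,1)$, such that $\mathcal T_{g,\theta}$ is a $\rho$-contraction for all $g\in\mathcal A=\prod_c\mathcal A_c$ and all $\theta$.

This is the contraction hypothesis of [1] for a product class. In a cyclic coupling, $\mathcal A_c$ can be defined by a Lipschitz bound on solver $c$, provided the Lipschitz constants around the loop have product at most $\rho$. The unique equilibrium of $g$ is written $\xi_g(\theta)$, with first component $u_g(\theta)$.

**Definition 3 (Equilibrium inputs and Kolmogorov dimension).** For $M\subset\mathcal X_c$ and $t>0$, let
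$$N_c(M,t)=\min\{\dim V:\ V\text{ a subspace of }\mathcal H_c,\ \operatorname{dist}(\varphi_c(x),V)\le t\text{ for all }x\in M\}.$$
The equilibrium inputs of solver $c$ form the set $M_c=\{x_c(\xi_f(\theta)):\theta\in\Theta\}$. We abbreviate $N_c(t)=N_c(M_c,t)$ and assume that these numbers are finite.

**Definition 4 (Certificate).** Designs $D_1,\dots,D_C$ form an *$\varepsilon$-certificate* for $f$ if there are states $\hat\xi(\theta)$ such that $\Delta(\hat\xi(\theta),\xi_g(\theta))\le\varepsilon$ for all $\theta$ and all $g\in\mathcal A$ that agree with $f$ on the designs.

If a deterministic algorithm is $\varepsilon$-accurate throughout $\mathcal A$, the points it queries form an $\varepsilon$-certificate, because it returns the same answer for every such $g$.

### 2.2 Sequential design for coupled Gaussian process surrogates

**Notation.** Fix $\varepsilon\in(0,1)$ and put
$$\Lambda=CL^C,\qquad K=1+2\Lambda\Big(1+\frac{\Lambda}{1-\rho}\Big),\qquad q=(4K)^{-2},\qquad\gamma=q^C,$$
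$$s=1+\Big\lceil\frac{\ln(4K^3/\gamma)}{1-\rho}\Big\rceil,\qquad \ell_*=\lceil\log_2(K/\varepsilon)\rceil.$$

**Hybrid systems.** The surrogate $g_c$ is any element of $\mathcal A_c$ that agrees with $f_c$ on $D_c$, and it is chosen anew whenever $D_c$ changes. One may take $g_c=\mu_c$ if the posterior mean is admissible.

For $S\subset\{1,\dots,C\}$, the *hybrid* $g^S\in\mathcal A$ uses the true solver $f_c$ for $c\in S$ and the surrogate $g_c$ otherwise. Its remaining uncertainty at a state is
$$R_S(\xi)=\max_{c\notin S}P_c(x_c(\xi)),$$
where an empty maximum is zero.

**Proposed method.** Start with empty designs. For $\ell=1,\dots,\ell_*$, set $\eta=2^{-\ell}$. As long as some $\theta$ satisfies $R_\emptyset(\xi_g(\theta))>\eta$, carry out the following *episode* at such a $\theta$.

1. Order the solvers so that $|D_{c_1}|\ge\dots\ge|D_{c_C}|$, and put $S_j=\{c_1,\dots,c_j\}$.
2. For $j=1,2,\dots$, perform $s$ sweeps of the fixed-point iteration of $g^{S_j}$, starting from $u_g(\theta)$. Let $\xi^j$ be the last sweep. Stop at the first $j$ with $R_{S_j}(\xi^j)\le q^j\eta$.
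3. Add the single point $x_{c_j}(\xi^j)$ to $D_{c_j}$.

After the last level, return the map $\theta\mapsto\xi_g(\theta)$.

Step 2 stops at $j=C$ at the latest, and its last sweep supplies the solver value needed in step 3. If $\Theta$ is a finite Monte Carlo sample, the search for $\theta$ is a scan of that sample.

### 2.3 Theoretical control of the number of solver runs

**Aim and plan.** We first compare hybrid equilibria with the true one. We then show that the decreasing thresholds $q^j\eta$ single out a surrogate that is uncertain at its true equilibrium input. A volume argument limits how often this can happen. Finally, the ordering in step 1 limits the runs that one solver spends on behalf of the others.

The first ingredient is a stability estimate in residual form.

**Lemma 1 (Stability).** *Let Assumption 1 hold, and let $g\in\mathcal B$ be such that $\mathcal T_{g,\theta}$ is a $\rho$-contraction.*

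*(a) The sweep $\xi$ of $g$ from $u$ satisfies $\Delta(\xi,\xi_g(\theta))\le\Lambda\|u-u_g(\theta)\|$.*

*(b) Every closed state $\xi$ satisfies $\Delta(\xi,\xi_g(\theta))\le\frac{K-1}2\operatorname{res}_g(\xi)$.*

*Proof.* Let $\xi$ be any state, let $r=\operatorname{res}_g(\xi)$, and let $\xi'$ be the sweep of $g$ from some $u'$. Put $e_0=\|u-u'\|$ and $e_c=\max\{e_{c-1},\|y_c-y'_c\|\}$. The $c$-th inputs of the two states are within $Le_{c-1}$ of each other, so $e_c\le r+Le_{c-1}$. By induction, $e_c\le L^ce_0+cL^{c-1}r$, and thus
$$\Delta(\xi,\xi')\le\Lambda(\|u-u'\|+r).\tag{2}$$
Taking $r=0$ and $u'=u_g(\theta)$ gives (a).

For (b), first take $u'=u$. Since $\xi$ is closed, $\|u-\mathcal T_{g,\theta}(u)\|\le Le_C\le\Lambda r$. Contraction gives $\|u-u_g(\theta)\|\le\Lambda r/(1-\rho)$. Now apply (2) with $u'=u_g(\theta)$. ∎

It follows that the uncertainty observed in a hybrid system is comparable to the uncertainty at the true equilibrium.

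**Lemma 2 (Two-sided comparison).** *Let Assumptions 1 and 2 hold, and write $\xi^*=\xi_f(\theta)$. If $\Delta(\xi,\xi_{g^S}(\theta))\le\zeta$, then each of $\Delta(\xi,\xi^*)$, $R_S(\xi)$ and $R_S(\xi^*)$ is at most*
$$K\big(\zeta+\min\{R_S(\xi),R_S(\xi^*)\}\big).$$

*Proof.* Write $\xi^S=\xi_{g^S}(\theta)$. Both $\xi^S$ and $\xi^*$ are closed, and
$$\operatorname{res}_f(\xi^S)\le2R_S(\xi^S),\qquad\operatorname{res}_{g^S}(\xi^*)\le2R_S(\xi^*).$$
Applying Lemma 1(b) to $f$ and to $g^S$ gives
$$\Delta(\xi^S,\xi^*)\le(K-1)\min\{R_S(\xi^S),R_S(\xi^*)\}.$$
Let $m=\min\{R_S(\xi),R_S(\xi^*)\}$. Since $R_S$ is $1$-Lipschitz for $\Delta$, we get $\Delta(\xi,\xi^*)\le\zeta+(K-1)(\zeta+m)$. For the same reason, $R_S(\xi)$ and $R_S(\xi^*)$ are at most $m+\Delta(\xi,\xi^*)\le K(\zeta+m)$. ∎

The next lemma is the central step. The distance from each added point to $M_c$ is only a fraction of the standard deviation at that point.

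**Lemma 3 (Progress in an episode).** *Let Assumptions 1 and 2 hold. Throughout level $\eta$, one has $P_c\le2K\eta$ on $M_c$ for every $c$. If an episode at this level adds $x$ to $D_c$, then just before the addition*
$$P_c(x)\ge4\gamma\eta,\qquad\delta_c\big(x,x_c(\xi_f(\theta))\big)\le P_c(x)/4.$$

*Proof.* At the first level, the first claim follows from $P_c\le1$. At a later level, the preceding one ended with $R_\emptyset(\xi_g(\theta))\le2\eta$ for all $\theta$. Lemma 2 with $\zeta=0$ then gives the claim, and adding points preserves it.

Consider an episode at $\theta$ and put $\xi^*=\xi_f(\theta)$. By the first claim and Lemma 2, the equilibrium of every hybrid, including $g=g^\emptyset$, is within $2K^2\eta$ of $\xi^*$. Each iteration in step 2 therefore starts within $4K^2\eta$ of its fixed point. By Lemma 1(a), every computed $\xi^i$ satisfies
$$\Delta(\xi^i,\xi_{g^{S_i}}(\theta))\le4\Lambda K^2\rho^{s-1}\eta\le\gamma\eta.$$
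This also holds for $i=0$ if we set $S_0=\emptyset$ and $\xi^0=\xi_g(\theta)$.

Let $j$ be the stopping index, $c=c_j$, and $\tau=q^j\eta\ge\gamma\eta$. Since $R_{S_j}(\xi^j)\le\tau$, Lemma 2 gives
$$\Delta(\xi^j,\xi^*)\le2K\tau,\qquad R_{S_j}(\xi^*)\le2K\tau.\tag{3}$$
The test failed at index $j-1$; for $j=1$, this is the condition that started the episode. Lemma 2 therefore also gives
$$16K^2\tau<R_{S_{j-1}}(\xi^{j-1})\le K\big(\tau+R_{S_{j-1}}(\xi^*)\big).$$
Hence $R_{S_{j-1}}(\xi^*)>15K\tau$.

The maxima defining $R_{S_{j-1}}$ and $R_{S_j}$ differ only by the index $c$. In view of (3), this forces $P_c(x_c(\xi^*))>15K\tau$. The point $x=x_c(\xi^j)$ lies within $2K\tau$ of $x_c(\xi^*)$, so $P_c(x)>13K\tau$. Both conclusions follow. ∎

Such points are counted by a variant of the determinant argument of DeVore, Petrova and Wojtaszczyk [9]. Greedy selection from inexact snapshots was first analysed in [8].

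**Lemma 4 (Counting).** *Let $M\subset\mathcal X_c$ and $\sigma\ge2t>0$, and suppose that $P_c\le\sigma$ on $M$. Add points $x^1,\dots,x^n$ in turn, and let $p_i$ be the standard deviation at $x^i$ just before its addition. Suppose that $p_i\ge4t$ and that $x^i$ is within $\delta_c$-distance $p_i/4$ of a point of $M$, for every $i$. Then*
$$n\le2N_c(M,t)\log_2(\sigma/t).$$

*Proof.* Let $\Pi$ be the projection for the initial design, and let $V$ attain $N=N_c(M,t)$. Put $w_i=(I-\Pi)\varphi_c(x^i)/p_i$. Each $w_i$ is at distance exactly $1$ from the span of its predecessors, so their Gram matrix $G$ has determinant $1$. Moreover,
$$\operatorname{dist}(w_i,(I-\Pi)V)\le\frac{p_i/4+t}{p_i}\le\frac12,\qquad\|w_i\|\le\frac{p_i/4+\sigma}{p_i}\le W:=\frac{\sigma}{2t}.$$

We may assume $n>N$. Then $N\ge1$, because $\|w_1\|=1$. The $N$ largest eigenvalues of $G$ sum to at most $nW^2$. By the Eckart–Young theorem, the others sum to at most $n/4$. The arithmetic–geometric mean inequality yields
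$$1\le\Big(\frac{nW^2}{N}\Big)^N\Big(\frac{n}{4(n-N)}\Big)^{n-N}\le2^nW^{2N}4^{N-n}=(2W)^{2N}2^{-n},$$
where we used $(n/N)^N(n/(n-N))^{n-N}\le2^n$. Taking logarithms finishes the proof. ∎

These ingredients combine into the main result.

**Theorem 1 (Simultaneous upper bound).** *Under Assumptions 1 and 2, the proposed method terminates with an $\varepsilon$-certificate. Its output satisfies*
$$\sup_{\theta}\Delta(\xi_g(\theta),\xi_f(\theta))\le\varepsilon,\qquad\max_c\sup_{M_c}P_c\le\varepsilon.$$
*For every $c$, the number $Q_c$ of runs of solver $c$ satisfies*
$$Q_c\le C^2s\Big(1+2\log_2\frac{2K}{\gamma}\sum_{\ell=1}^{\ell_*}N_c(\gamma2^{-\ell})\Big)\le K_1\Big(1+\int_{\varepsilon/K_1}^1N_c(t)\,\frac{dt}t\Big),\tag{4}$$
*where $K_1$ depends only on $C$, $L$ and $\rho$.*

*Proof.* By Lemma 3, we may apply Lemma 4 at level $\eta$ with $M=M_c$, $t=\gamma\eta$ and $\sigma=2K\eta$. The total number $n_c$ of points added to $D_c$ therefore satisfies
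$$n_c\le2\log_2(2K/\gamma)\sum_{\ell=1}^{\ell_*}N_c(\gamma2^{-\ell}).$$
Every episode adds a point, so the method terminates.

At termination, $R_\emptyset(\xi_g(\theta))\le\varepsilon/K$ for all $\theta$, and Lemma 2 with $\zeta=0$ gives both accuracy statements. That lemma applies equally to any element of $\mathcal A$ that agrees with $f$ on the designs. Hence the designs form a certificate.

It remains to count the runs. Suppose that an episode runs solver $c$ and enlarges $D_{c'}$. Then $c\in S_j$ and $c'=c_j$, so at the start of the episode
$$|D_{c'}|\le|D_c|\le n_c.$$
The episode increases $|D_{c'}|$ by one. For a given $c'$, this can happen at most $n_c+1$ times. Solver $c$ thus takes part in at most $C(n_c+1)$ episodes, with at most $Cs$ runs in each. This proves the first inequality in (4).

Since $N_c$ is nonincreasing, the sum in (4) is at most $(\ln2)^{-1}\int_{\gamma\varepsilon/(4K)}^1N_c(t)\,dt/t$. This proves the second. ∎

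For the converse, call $f$ *$\alpha$-interior for solver $c$* if there is a unit vector $e\in\mathcal Y_c$ such that $f_c+\alpha h(\cdot)e\in\mathcal A_c$ whenever $\|h\|_{\mathcal H_c}\le1$. For classes defined by norm and Lipschitz bounds, this holds for some $\alpha>0$ when $f_c$ satisfies both strictly and $\varphi_c$ is Lipschitz. The proof uses the usual fooling function of optimal recovery, as in [12].

**Theorem 2 (Lower bound on each instance).** *Let Assumption 2 hold, and let $f$ be $\alpha$-interior for solver $c$. Every $\varepsilon$-certificate for $f$ has $P_c\le4\varepsilon/\alpha$ on $M_c$. Consequently*
$$|D_c|\ge N_c(4\varepsilon/\alpha),$$
*however large the other designs are.*

*Proof.* Let $x=x_c(\xi_f(\theta))$ with $P_c(x)>0$. The function $h=(I-\Pi_c)\varphi_c(x)/P_c(x)$ has norm $1$, vanishes on $D_c$, and satisfies $h(x)=P_c(x)$. Obtain $g\in\mathcal A$ from $f$ by replacing $f_c$ with $f_c+\alpha he$.

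The certificate gives $\Delta(\xi_f(\theta),\xi_g(\theta))\le2\varepsilon$. With $x'=x_c(\xi_g(\theta))$, it follows that
$$\alpha P_c(x)=\|g_c(x)-f_c(x)\|\le\delta_c(x,x')+\|g_c(x')-f_c(x)\|\le4\varepsilon.$$
Finally, take $V=\operatorname{span}\varphi_c(D_c)$ in Definition 3. ∎

**Remark 1 (Interpretation of Theorems 1 and 2).** The lower bound holds even for a designer who knows $f$ and only has to exhibit a certificate. The upper bound exceeds it by at most a factor $O(\ln(K_1/\varepsilon))$ and a constant rescaling of $\varepsilon$. If $N_c(t)\asymp t^{-a}$ with $a>0$, both have order $\varepsilon^{-a}$, however hard the other solvers are to learn.

The dimension of the interface does not appear in either bound. For example, suppose that $\Theta=[0,1]^p$ and that $\theta\mapsto\varphi_c(x_c(\xi_f(\theta)))$ is $m$ times continuously differentiable. Piecewise Taylor expansion then gives $N_c(t)=O(t^{-p/m})$, even for field-valued interfaces.

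The accuracy is uniform in $\theta$. The same surrogates therefore give the mean and standard deviation of any $1$-Lipschitz output within $\varepsilon$, under any law of $\theta$ for which these are defined.

If only the true coupling is known to contract, unconstrained posterior means achieve the corresponding bound for the total number of runs.

**Proposition 1 (Posterior means).** *Let Assumption 1 hold, and let every $\mathcal T_{f,\theta}$ be a $\rho$-contraction. Put $s'=1+\lceil\ln(16K^2)/(1-\rho)\rceil$. An algorithm whose only surrogates are $\mu_c$ and $P_c$ approximates $\xi_f$ uniformly within $\varepsilon$, using at most*
$$2Cs'\log_2(16K)\sum_{c=1}^C\sum_{\ell=1}^{\ell_*}N_c(2^{-\ell-3})$$
*runs in total.*

*Proof.* At level $\eta$, *accept* a closed state if $P_c(x_c(\xi))\le\eta$ and $\|y_c-\mu_c(x_c(\xi))\|\le\eta$ for all $c$. By (1) and Lemma 1(b), an accepted state is within $(K-1)\eta$ of $\xi_f(\theta)$. In particular, $P_c(x_c(\xi_f(\theta)))\le K\eta$. At $\eta=1$, with empty designs, all closed states are accepted.

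For $\eta=2^{-1},\dots,2^{-\ell_*}$, repeat the following while some $\theta$ has no accepted state. Since $\xi_f(\theta)$ is not accepted, (1) shows that $R_\emptyset(\xi_f(\theta))>\eta$. Perform $s'$ sweeps of the true iteration, starting from a state accepted at the end of the preceding level. By Lemma 1(a), the last sweep is within $2\Lambda K\rho^{s'-1}\eta\le\eta/8$ of $\xi_f(\theta)$. One of its inputs therefore has standard deviation above $7\eta/8$. Add that input to its design.

Lemma 4 with $t=\eta/8$ and $\sigma=2K\eta$ bounds the number of repetitions, and each costs $Cs'$ runs. After the last level, return an accepted state for each $\theta$. ∎

### 2.4 Sharpness on an analytical benchmark

The integral in (4) is the cost of finding the equilibrium inputs. This subsection shows that it is necessary for every growth profile of $N_c$.

**Benchmark.** Let $1\ge\beta_1\ge\beta_2\ge\dots$ tend to zero, and put $n(t)=\#\{\theta:\beta_\theta>t\}$. Choose orthogonal vectors $b_\theta\in\ell^2$ with norms $\beta_\theta$ and with an infinite-dimensional orthogonal complement.

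Take $C=1$, $\Theta=\mathbb N$ and $\mathcal Y_1=\ell^2$. Let $\mathcal U=\mathcal X_1$ be the unit ball of $\ell^2$, and set
$$k_1(x,x')=\langle x,x'\rangle,\qquad x_1=u,\qquad u^+=\tfrac12(b_\theta+y_1).$$
The class $\mathcal A=\mathcal B$ consists of the linear maps $F$ with $\|F\|\le1$. Assumptions 1 and 2 hold with $L=1$ and $\rho=1/2$. The equilibrium solves $(2I-F)u=b_\theta$ and has $\|u\|\le\beta_\theta$. Hence $N_1(t)\le n(t)$ for every $F\in\mathcal A$.

**Theorem 3 (The integral is necessary).** *Let $\varepsilon<1/20$. Every deterministic algorithm that is $\varepsilon$-accurate on this class makes, for some $F$, at least*
$$\frac1{\ln5}\int_{20\varepsilon}^1n(t)\,\frac{dt}t$$
*runs.*

*Proof.* We use a resisting oracle in the manner of Nemirovsky [15]. Maintain an orthonormal basis $v_1,v_2,\dots$ of the span of the queries. When a new $v_i$ appears, choose a unit vector $w_i$ orthogonal to all $b_\theta$, to $v_1,\dots,v_i$ and to $w_1,\dots,w_{i-1}$. Answer according to $Fv_i=w_i/2$.

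At any time, $F=\frac12\sum_i\langle v_i,\cdot\rangle w_i$ is consistent with all answers and has norm at most $1/2$. If the number of runs reaches the stated bound, we are done. Otherwise the algorithm stops, and its queries span some $V=\operatorname{span}(v_1,\dots,v_m)$.

The final $F$ is $\frac12$-interior, so Theorem 2 gives $\operatorname{dist}(u_F(\theta),V)\le8\varepsilon$. Since $\|2I-F\|\le5/2$, every $b_\theta$ is within $20\varepsilon$ of the span of the vectors
$$a_i=(2I-F)v_i=2v_i-w_i/2.$$

Let $J=\{\theta:\beta_\theta>20\varepsilon\}$. We estimate in two ways the volume spanned by $(b_\theta)_{\theta\in J}$ and $a_1,\dots,a_m$. If the $b_\theta$ come first, then $w_i$ is orthogonal to all predecessors of $a_i$, so $a_i$ contributes a factor of at least $1/2$. If the $a_i$ come first, each contributes at most $5/2$, and each $b_\theta$ contributes at most $20\varepsilon$. Therefore
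$$2^{-m}\prod_{\theta\in J}\beta_\theta\le(5/2)^m(20\varepsilon)^{|J|}.$$
This gives $m\ln5\ge\sum_{\theta\in J}\ln(\beta_\theta/(20\varepsilon))=\int_{20\varepsilon}^1n(t)\,dt/t$. The number of runs is at least $m$. ∎

## 3. Application: Matérn Surrogates for Fluid–Structure Coupling

### 3.1 Context and covering numbers

The hydraulic and mechanical surrogates in [1] use Matérn kernels. We now take $\mathcal X_c\subset\mathbb R^{d_c}$ bounded, and we let $k_c$ be Matérn with smoothness $\nu_c>1$. Its spectral density satisfies
$$\hat k_c(\omega)\asymp(1+|\omega|^2)^{-\nu_c-d_c/2}.$$
This density has a finite second moment, so $\delta_c(x,x')\lesssim|x-x'|$. Transfer operators that are Lipschitz in the Euclidean sense, uniformly in $\theta$, thus satisfy Assumption 1.

Let $\mathcal N(M,h)$ be the least number of closed Euclidean balls of radius $h$ that cover $M$. We use repeatedly that multiplying $h$ by a constant changes $\mathcal N(M,h)$ by at most a constant factor. Part (a) below follows from standard arguments in scattered data approximation [16]. The index $c$ is omitted.

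**Lemma 5 (Kolmogorov dimension for Matérn kernels).**

*(a) For $M\subset\mathcal X$, one has $N(M,t)\lesssim\mathcal N(M,t^{1/\nu})$. The reverse inequality holds for $t\le t_0$. The constants and $t_0>0$ depend only on the kernel.*

*(b) If $M$ is connected and has more than one point, then*
$$\int_\varepsilon^1\mathcal N(M,t^{1/\nu})\,\frac{dt}t\lesssim\mathcal N(M,\varepsilon^{1/\nu}),$$
*with a constant depending only on $\nu$ and $\operatorname{diam}M$.*

*Proof.* (a) Identify $\varphi(x)$ with $e^{i\omega\cdot x}$ in $L^2(\hat k)$, viewed as a real Hilbert space. Subspaces of this larger space may be used, since projecting them onto the RKHS does not increase their distance to $\varphi(x)$.

Let $|x-x_0|\le h$ and $a=\lfloor\nu\rfloor$. Taylor expansion approximates $\varphi(x)$ by a real combination of the functions $e^{i\omega\cdot x_0}(i\omega)^\beta\mathbf 1_{|\omega|\le1/h}$ with $|\beta|\le a$. The squared error is at most
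$$\int\min\{1,(h|\omega|)^{2a+2}\}\,\hat k(\omega)\,d\omega\lesssim h^{2\nu}.$$
Summing these subspaces over a covering of $M$ gives the upper bound.

For the lower bound, let $\chi$ be smooth, even and supported in the open unit ball, with $\chi(0)=1$. For $h\le1$, rapid decay of $\hat\chi$ gives $h^{2\nu+d}|\hat\chi(h\omega)|\lesssim\hat k(\omega)$. Hence, for some $a_0>0$, the kernel
$$k(x,x')-a_0h^{2\nu}\chi((x-x')/h)$$
is positive semidefinite.

A maximal $h$-separated subset of $M$ has $n\ge\mathcal N(M,h)$ points, and its Gram matrix dominates $a_0h^{2\nu}I$. If $\dim V\le n/2$, the squared distances from its $n$ feature vectors to $V$ sum to at least $a_0h^{2\nu}n/2$. Thus $N(M,t)>n/2$ whenever $t^2<a_0h^{2\nu}/2$.

(b) Let $6h\le H\le\operatorname{diam}M$. A maximal family in $M$ with mutual distances greater than $H$ has at least $\mathcal N(M,H)$ elements. By connectedness, $M$ contains points at every distance in $[0,H/3]$ from each element. Choosing the distances $0,3h,6h,\dots$ gives at least $H/(9h)$ points per element, and all these points are more than $2h$ apart. Hence
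$$\mathcal N(M,H)\le9(h/H)\,\mathcal N(M,h).$$
This inequality is immediate for $h\le H<6h$, and $\mathcal N(M,H)=1$ for $H\ge\operatorname{diam}M$. Integrate with $h=\varepsilon^{1/\nu}$ and $H=t^{1/\nu}$. ∎

### 3.2 Optimal number of runs

Combining Lemma 5 with Theorems 1 and 2 removes the logarithmic gap.

**Corollary 1 (Instance optimality up to constants).** *Let Assumptions 1 and 2 hold. Suppose that $f$ is interior for solver $c$, and that $M_c$ is connected and has more than one point. As $\varepsilon\to0$, both $Q_c$ and the least size of $D_c$ in any $\varepsilon$-certificate have order*
$$\mathcal N(M_c,\varepsilon^{1/\nu_c}).$$

**A two-solver model.** A structural solver maps a load $u$ in the unit ball of $\mathbb R^D$ and parameters $\theta\in[0,1]^p$ to a modal amplitude $y_1\in[-1,1]$. A hydraulic solver maps $y_1$ to the new load $u^+=y_2$. Both kernels have smoothness $\nu$, and $\mathcal A_c$ consists of the elements of $\mathcal B_c$ with Euclidean Lipschitz constant at most $1/2$.

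Here $M_1$ is the graph of a Lipschitz map on $[0,1]^p$, and $M_2$ is an interval. On interior instances,
$$Q_1\asymp\varepsilon^{-p/\nu},\qquad Q_2\lesssim\varepsilon^{-1/\nu}.$$
The two usual strategies compare as follows.

- **Running the coupled chain.** By Theorem 2, a certified method that always runs both solvers together needs at least order $\varepsilon^{-p/\nu}$ hydraulic runs.
- **Fixing the designs in advance.** Constants belong to the Matérn RKHS of a bounded set. The constant pairs $f=(0,b)$, with $b$ in a small ball, are therefore $\alpha$-interior for a common $\alpha$, and they have $M_1=\{b\}\times[0,1]^p$. By Theorem 2, designs that certify all of them have $P_1\le4\varepsilon/\alpha$ on a set with nonempty interior in $\mathbb R^{D+p}$. By Lemma 5, they need at least order $\varepsilon^{-(D+p)/\nu}$ structural runs.

In this model, the fill-distance rate of [1] is thus the best that fixed designs can achieve, and the sequential design removes the interface dimension from its exponent.

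### 3.3 Couplings that do not contract

Added-mass effects can make a partitioned iteration diverge, and contact can produce several equilibria. We now drop Assumption 2 and allow updates to leave $\mathcal U$. The set $M_c$ collects the $c$-th inputs of all equilibria of $f$.

**Assumption 3 (Error bound).** There is $\kappa$ such that, for every closed state $\xi$ and every $c$, the Euclidean distance from $x_c(\xi)$ to $M_c$ is at most $\kappa\operatorname{res}_f(\xi)$.

This is a global form of the residual growth condition in [7], and it concerns only the true system.

Given designs, call a set $E$ of closed states an *$\varepsilon$-enclosure* if the following holds for every $g\in\mathcal B$ that agrees with $f$ on the designs: $E$ contains all equilibria of $g$, and $\operatorname{res}_g\le\varepsilon$ on $E$. The next proof uses successive elimination, as does the level-set analysis of [14].

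**Proposition 2 (Enclosing all equilibria).** *Under Assumption 3, one algorithm produces an $\varepsilon$-enclosure with*
$$Q_c\lesssim\int_{\varepsilon/8}^1\mathcal N(M_c,t^{1/\nu_c})\,\frac{dt}t$$
*for every $c$. The constant depends only on $\kappa$ and the Matérn kernel.*

*Conversely, for any kernel, if $f_c\in(1-\alpha)\mathcal B_c$, then every $\varepsilon$-enclosure requires $P_c\le\varepsilon/\alpha$ on $M_c$, and hence $|D_c|\ge N_c(\varepsilon/\alpha)$.*

*Proof.* Let $E_0$ contain all closed states at all $\theta$. At level $\eta=2^{-\ell}$, as long as some $\xi\in E_{\ell-1}$ has $P_c(x_c(\xi))>\eta$ for some $c$, run solver $c$ at that input and add it to $D_c$. Then put
$$E_\ell=\{\xi\in E_{\ell-1}:\ \|y_c-\mu_c(x_c(\xi))\|\le\eta\text{ for all }c\}.$$
By (1) and induction, $E_\ell$ is a $2\eta$-enclosure, and $P_c\le\eta$ at its inputs. Both statements also hold for $\ell=0$. Stop as soon as $2\eta\le\varepsilon$.

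Let $M$ be the set of $c$-th inputs of $E_{\ell-1}$. Lemma 4 with $t=\eta/4$ and $\sigma=2\eta$ bounds the runs of solver $c$ at this level by $6N_c(M,\eta/4)$. By Assumption 3, $M$ lies within $4\kappa\eta\le4\kappa\eta^{1/\nu_c}$ of $M_c$. Lemma 5(a) then gives
$$N_c(M,\eta/4)\lesssim\mathcal N(M_c,\eta^{1/\nu_c}).$$
Summing over the levels proves the upper bound.

For the converse, let $\xi$ be an equilibrium of $f$, so that $\xi\in E$. Perturb $f_c$ at $x_c(\xi)$ as in the proof of Theorem 2. The resulting $g\in\mathcal B$ satisfies $\alpha P_c(x_c(\xi))=\operatorname{res}_g(\xi)\le\varepsilon$. ∎

By Lemma 5, the two bounds have the same order when $M_c$ is a finite union of connected sets, each with more than one point. The constant in the upper bound depends on $d_c$, unlike the one in Theorem 1. The last result shows that Theorem 1 has no dimension-free analogue under Assumption 3.

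**Proposition 3 (Contraction cannot be replaced by the error bound).** *Take one solver with the linear kernel on the unit ball $\mathcal U=\mathcal X_1$ of $\mathbb R^d$, and a single parameter value. Let $x_1=u$ and $u^+=b+4y_1$ with $\|b\|=1$. For every $f=O/2$ with $O$ orthogonal, Assumptions 1 and 3 hold with $L=\kappa=4$, and $N_1(t)\le1$. Nevertheless, every deterministic algorithm that returns $\frac17$-enclosures needs at least $d/2$ runs for some such $f$.*

*Proof.* Since $\|(I-2O)v\|\ge\|v\|$, there is a unique equilibrium $u^*=(I-2O)^{-1}b$, and it lies in $\mathcal U$. A closed state has residual $\|(I-2O)(u-u^*)\|/4\ge\|u-u^*\|/4$. This proves the first claims.

Use the oracle of Theorem 3 with the single vector $b$. The vector $w_i$ exists as long as $2i<d$. Suppose that the algorithm stops after fewer than $d/2$ runs. Let $V$ be the span of its queries, and extend $v_i\mapsto w_i$ to an orthogonal map $O$.

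Define $z=b+\sum_it_iw_i$ recursively by $t_i=\frac12\langle b+\sum_{j<i}t_jw_j,v_i\rangle$. Since $w_j\perp v_i$ for $j\ge i$, we have $t_i=\frac12\langle z,v_i\rangle$. Hence $z\perp(I-2O)V$ and $\|z\|^2\le1+\|z\|^2/4$, so $\|z\|\le2/\sqrt3$. For every $v\in V$,
$$1=\langle z,b\rangle=\langle z,(I-2O)(u^*-v)\rangle\le2\sqrt3\,\|u^*-v\|.$$
Thus $P_1(u^*)\ge1/(2\sqrt3)>2/7$. This contradicts the converse in Proposition 2 with $\alpha=1/2$. ∎

## 4. Conclusion

In a uniformly contractive coupled system, the number of runs a solver needs is governed by the Kolmogorov dimension of its own equilibrium inputs. One sequential design attains this for all solvers simultaneously, up to a sum over scales that is necessary in the worst case. Its two new ingredients are the nested hybrid tests, which identify a surrogate that needs refinement, and the ordering by design size, which limits the runs spent on other solvers. For Matérn kernels the optimal cost is a covering number, and the same order is attainable without contraction.

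The analysis assumes exact runs, solvers in known RKHS balls and known stability constants. The lower bounds concern the full equilibrium state, so a single insensitive output may be cheaper to certify. The constant $K_1$ is conservative and grows rapidly with the number of solvers. The cost of searching over $\Theta$ and of fitting admissible interpolants has not been analysed, and the method has not been tested on industrial codes.

## References

[1] A. Abboud, S. de Lambert, J. Garnier, B. Leturcq, Uncertainty quantification in coupled multiphysics systems via Gaussian process surrogates: application to fuel assembly bow, arXiv:2601.18480, 2026.

[2] S. B. Pope, Computationally efficient implementation of combustion chemistry using in situ adaptive tabulation, *Combust. Theory Model.* 1, 1997.

[3] S. Marque-Pucheu, G. Perrin, J. Garnier, Efficient sequential experimental design for surrogate modeling of nested codes, *ESAIM Probab. Stat.* 23, 2019.

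[4] D. Ming, S. Guillas, Linked Gaussian process emulation for systems of computer models using Matérn kernels and adaptive design, *SIAM/ASA J. Uncertain. Quantif.* 9, 2021.

[5] A. Chaudhuri, R. Lam, K. Willcox, Multifidelity uncertainty propagation via adaptive surrogates in coupled multidisciplinary systems, *AIAA J.* 56, 2018.

[6] S. Dubreuil, N. Bartoli, C. Gogu, T. Lefebvre, Towards an efficient global multidisciplinary design optimization algorithm, *Struct. Multidiscip. Optim.* 62, 2020.

[7] K. Yuan, A. Renganathan, REMAL: Residual equilibrium manifold active learning for surrogate-based multidisciplinary design analysis, arXiv:2606.13245, 2026. See also arXiv:2612.11162.

[8] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods, *SIAM J. Math. Anal.* 43, 2011.

[9] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, *Constr. Approx.* 37, 2013.

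[10] G. Santin, B. Haasdonk, Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation, *Dolomites Res. Notes Approx.* 10, 2017.

[11] S. Neumayer, K. Pozharska, T. Ullrich, Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm, arXiv:2609.01578, 2026.

[12] S. Neumayer, T. Ullrich, A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling, arXiv:2609.15556, 2026.

[13] F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977, 2021.

[14] F. Bachoc, T. Cesari, S. Gerchinovitz, The sample complexity of level set approximation, arXiv:2010.13405, 2020.

[15] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8, 1992.

[16] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
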